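# Bounded Nonmonotonicity Rules Out Uniform Finite Termination of Gradient Methods on Convex Functions of Four Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strictly convex quadratic in $R^n$, there are $n$ monotone gradient steps that reach the minimizer. We ask whether a bound depending only on the dimension survives on nonquadratic functions, when the stepsizes may be chosen with full knowledge of the function. For every $n\ge4$ we construct one $C^\infty$ function, with Hessian everywhere as close to the identity as desired, on which no bound exists if each step may increase the optimality gap by at most a fixed factor. This restriction covers all monotone methods and all methods with bounded stepsizes. Without it, we prove that $2n$ steps reach a stationary point of any $C^1$ function, from any point inside a sphere on which the gradient is an outward normal. Some such hypothesis is needed: on smooth star-convex functions of three variables, no bound exists even for unrestricted positive stepsizes.

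**Keywords: **gradient method, finite termination, nonmonotone techniques, Barzilai-Borwein method, lower bounds

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with minimum value $f^*$. We study the iteration

$$x^{k+1}=x^k-t_k\nabla f(x^k). \tag{1}$$

If $f$ is a strictly convex quadratic and the numbers $1/t_k$ run through the eigenvalues of its Hessian, then $x^n$ is the minimizer. If the eigenvalues are taken in decreasing order, $f$ never increases. Following Friedlander, Martínez, Molina and Raydan [5], Grippo and Sciandrone [7] regard this choice as the ideal strategy behind the Barzilai-Borwein (BB) method [2]. It motivates their watchdog algorithms for general functions, which leave $N$ consecutive gradient steps unchecked and keep the BB stepsizes within safeguarding bounds. One would like to know whether an ideal strategy exists at all when $f$ is not quadratic, and what the safeguards cost.

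Termination on quadratics has guided the design of many stepsize rules (see, e.g., [4, 8, 14]). The BB method itself is far from the ideal: it can fail to converge superlinearly for $n\ge4$ [9], and its worst-case asymptotic rate is that of steepest descent [13]. These results concern a particular rule, as do the smooth convex counterexamples for exact linesearch in [3]. Lower bounds for whole classes of rules usually let the dimension grow with the number of steps, or choose the function after the method [10, 12]. In fixed dimension, they do not exclude that every function has a short terminating sequence of its own. A count of parameters suggests that it does, since $\nabla f(x^N)=0$ is a system of $n$ equations in $N$ unknown stepsizes.

In this paper the function is fixed first, and all sequences of stepsizes are considered at once. We prove three results.

1. For $n\ge4$ there is one smooth strongly convex function, with condition number arbitrarily close to one, on which the number of steps needed for termination is unbounded over the starting points, even near the minimizer. This holds whenever the growth of $f-f^*$ in one step is bounded by a fixed factor, however large (Theorem 1). For $n\ge5$, under the same restriction and with the condition number left free, no bound depending on $n$ exists even for reducing the distance to the minimizer by ten percent (Corollary 1).
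2. If $\nabla f$ is an outward normal on some sphere, then $2n$ unrestricted positive steps reach a stationary point from any point inside the sphere. Convexity is not required, and $2n$ cannot be replaced by a number smaller than $n$ (Theorem 2).
3. For each $N$ there is a smooth star-convex function on $R^3$, with compact level sets and a single stationary point, and a starting point from which no $N$ positive steps reach that point (Theorem 3).

To our knowledge these results are new. Theorem 2 is an existence statement and does not provide a practical stepsize rule. We do not settle the case of general convex functions with unrestricted steps.

Section 2 contains the convex counterexample. Section 3 establishes termination in $2n$ steps, and Section 4 treats star-convex functions. Section 5 gives some concluding remarks. A geometric lemma is proved in the Appendix.

## 2. Gradient steps with bounded growth

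We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $S$ for the unit sphere of $R^n$. In this section the stepsizes are real numbers of either sign, subject only to the following condition, where $T\ge1$ is given.

**Condition 1.** At every step, $f(x^{k+1})-f^*\le T\,(f(x^k)-f^*)$.

Monotone methods satisfy Condition 1 with $T=1$, whatever the length of their steps. If $f$ is strongly convex with Lipschitz gradient, every bound $|t_k|\le\bar t$ implies Condition 1 for some $T$. On such functions the condition therefore holds for safeguarded stepsizes, with or without the nonmonotone linesearch of [6]. It also holds for the iterates of the safeguarded gradient algorithms of [7], since their expansion steps are accepted only when they decrease $f$.

**Theorem 1.** *Let $n\ge4$ and $0<\delta\le1/2$. There is a function $f\in C^\infty(R^n)$, with minimizer $0$ and*

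$$\|\nabla^2f(x)-I\|\le\delta\quad\text{for all }x,$$

*which has the following property. For every $N\ge1$ and $T\ge1$, every neighborhood of $0$ contains a nonempty open set of starting points from which no sequence (1) satisfying Condition 1 reaches $0$ within $N$ steps. Without Condition 1, two positive steps reach $0$ from every starting point.*

As in Akaike's analysis of steepest descent [1], we separate the direction of an iterate from its length. When $f$ is very close to $|x|^2/2$, a step either leaves the direction almost unchanged, up to sign, or turns it along a great circle and reduces the norm enormously. In the second case Condition 1 prevents a quick return. Each spherical shell can thus be used for only one turn, and we design it for the directions that can be present there.

The difficulty is that every turn brings a new parameter, so these directions should soon fill $S$. The next lemma confines them near a two-dimensional set for any prescribed number of turns. For a function $c_\sigma$ on $S$, we denote by $\nabla c_\sigma$ its spherical gradient. When this does not vanish at $u$, we denote by $\Gamma_\sigma(u)$ the great circle through $u$ tangent to it.

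**Lemma 1.** *Let $n\ge4$ and $J\ge1$. There exist nonempty compact sets $X_0\subset\dots\subset X_{J+1}\subset S$ with $X_j=-X_j$, numbers $\bar\sigma,A>0$, and a $C^\infty$ function $(\sigma,u)\mapsto c_\sigma(u)$ on $(0,\bar\sigma)\times S$, such that for all $\sigma$, all $j\le J$ and all $u\in X_j$:*

(i) *$\nabla c_\sigma(u)\ne0$;*

(ii) *every point of $\Gamma_\sigma(u)$ is within distance $A\sigma$ of $X_{j+1}$.*

The proof is given in the Appendix. We first use the lemma for a fixed number of steps.

**Proposition 1.** *Let $n\ge4$, $N\ge1$ and $q\ge2$ be integers, and let $Q\ge1$, $0<R\le1$, $0<\eta\le1/2$. There exist $r>0$, a nonempty open set $\Omega$, and $h\in C^\infty(R^n)$ such that:*

(i) *$h$ vanishes outside $\{r/2\le|x|\le R\}$, and its derivatives of order at most $q$ have norm at most $\eta$;*

(ii) *for $f(x)=|x|^2/2+h(x)$, every sequence (1) of at most $N$ steps, with $x^0\in\Omega$ and $|x^{k+1}|\le Q|x^k|$, remains in $\{r\le|x|\le R/2\}$.*

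**Proof:** Apply Lemma 1 with $J=2N+1$.

*Step 1: angular tolerances.* Set $\varepsilon_{J+1}=\varepsilon_J=1$, and choose $\sigma_{J+1}=\sigma_J\in(0,\bar\sigma)$ with $A\sigma_J\le1/4$. We proceed backward, for $j=J,\dots,1$. By compactness there is $\varepsilon_{j-1}\in(0,\varepsilon_j]$ such that, whenever

$$u\in S,\qquad \operatorname{dist}(u,X_{j-1})\le\varepsilon_{j-1},\qquad \sigma\in[\sigma_j,\sigma_{j+1}], \tag{2}$$

we have $\nabla c_\sigma(u)\ne0$ and $\Gamma_\sigma(u)$ lies within $A\sigma+\varepsilon_j/4$ of $X_j$. If $j\ge2$, we then choose $\sigma_{j-1}\in(0,\sigma_j]$ with $A\sigma_{j-1}\le\varepsilon_{j-1}/4$. Thus (2) implies

$$\max_{v\in\Gamma_\sigma(u)}\operatorname{dist}(v,X_j)\le
\begin{cases}\varepsilon_j/2&\text{if }\sigma=\sigma_j,\\ \varepsilon_{j+1}/2&\text{in all cases.}\end{cases} \tag{3}$$

Let $m>0$ be a lower bound for $|\nabla c_\sigma(u)|$ on all the sets (2). Let $M$ be an upper bound for it on $[\sigma_1,\sigma_{J+1}]\times S$.

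*Step 2: the shells.* Put $r_0=R/2$ and $r_1=Q^{-N}r_0/8$. Given $r_j$, we shall choose a small number $a_j>0$, not larger than the preceding ones, and set

$$r_{j+1}=\min\{r_j/8,\ ma_j/2\}. \tag{4}$$

This is done for $j=1,\dots,J+1$. Define

$$h(x)=a(\rho)\,c_{\sigma(\rho)}(u),\qquad \rho=|x|,\quad u=x/\rho.$$

On the $j$-th shell $r_j\le\rho\le r_{j-1}$, for $1\le j\le J$, the functions $a$ and $\sigma$ are as follows.

| Range of $\rho$ | $a(\rho)$ | $\sigma(\rho)$ |
|---|---|---|
| $[4r_j,\ r_{j-1}]$ | $a_j$ | $\sigma_j$ |
| $[2r_j,\ 4r_j]$ | passes from $a_j$ to $a_{j+1}$ as $\rho$ decreases | $\sigma_j$ |
| $[r_j,\ 2r_j]$ | $a_{j+1}$ | passes from $\sigma_j$ to $\sigma_{j+1}$ as $\rho$ decreases |

On $[r_0,R]$ and on $[r_J/2,r_J]$ we bring $a$ to zero and keep $\sigma$ constant. Elsewhere $h=0$. All transitions are rescaled copies of one monotone $C^\infty$ profile that is flat at its endpoints.

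On the $j$-th shell, the derivatives of $h$ of order at most $q$ are bounded by $Ca_jr_j^{-q}$, where $C$ does not depend on the radii or the amplitudes. The bounds for $j=1$ and $j=J$ also cover the two end pieces. We choose $a_j$ so that

$$Ca_jr_j^{-q}\le\eta,\qquad 8Q^{2N+1}M\,\frac{a_j}{r_j^2}\le\frac{\varepsilon_0}{2N}. \tag{5}$$

This gives (i) with $r=r_J$. In particular, $\rho/2\le|\nabla f(x)|\le3\rho/2$.

*Step 3: estimates for one step.* Let $x$ belong to one of the shells, and let $x'=x-t\nabla f(x)$ satisfy $|x'|\le Q\rho$. Then $|t|\le2(Q+1)\le4Q$. The component of $\nabla f(x)$ orthogonal to $x$ is

$$v=\frac{a(\rho)}{\rho}\,\nabla c_{\sigma(\rho)}(u).$$

The search line passes at distance $\rho|v|/|\nabla f(x)|$ from the origin. As $\rho\le1$, we obtain

$$|x'|\ge\tfrac12\,a(\rho)\,|\nabla c_{\sigma(\rho)}(u)|. \tag{6}$$

Suppose that $v\neq0$, and put $u'=x'/|x'|$. Then $u'\in\Gamma_{\sigma(\rho)}(u)$. The distance from $x'$ to the line spanned by $x$ is $|t||v|$, and hence

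$$\min\{|u'-u|,|u'+u|\}\le\frac{2|t||v|}{|x'|}\le\frac{8QM\,a(\rho)}{\rho\,|x'|}. \tag{7}$$

*Step 4: induction.* Let

$$\Omega=\{x:\ r_1<|x|<Q^{-N}r_0,\ \ \operatorname{dist}(x/|x|,X_0)<\varepsilon_0/2\}.$$

A sequence as in (ii) satisfies $|x^k|\le r_0$. Writing $u^k=x^k/|x^k|$, we show that

$$|x^k|\ge r_{2k+1}, \tag{8}$$

and that, for every $j=1,\dots,J$,

$$|x^k|\ge Q^{k-N}r_j\quad\Longrightarrow\quad \operatorname{dist}(u^k,X_{j-1})\le\frac{N+k}{2N}\,\varepsilon_{j-1}. \tag{9}$$

Both statements hold for $k=0$. Assume them for some $k<N$, and put $\rho=|x^k|$. By (8), $x^k$ belongs to a shell of index $i\le2k+1$. By (9), the pair $u^k,\sigma(\rho)$ satisfies (2) with $j=i$. Since $a(\rho)\ge a_{2k+2}$, relations (6) and (4) give $|x^{k+1}|\ge r_{2k+3}$. This is (8) for $k+1$.

To prove (9) for $k+1$, fix $j$ with $|x^{k+1}|\ge Q^{k+1-N}r_j$. The growth restriction implies $\rho\ge Q^{k-N}r_j$, so (9) applies to $u^k$ with this $j$. There are two cases.

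If $\rho\le2r_{j-1}$, then $a(\rho)\le a_j$. By (7) and (5), $u^{k+1}$ is within $\varepsilon_0/(2N)$ of $u^k$ or of $-u^k$. The assertion follows, because $X_{j-1}$ is symmetric and $\varepsilon_0\le\varepsilon_{j-1}$.

If $\rho>2r_{j-1}$, then either $i=j-1$ and $\sigma(\rho)=\sigma_i$, or $i\le j-2$. In both situations (3) places $u^{k+1}$ within $\varepsilon_{j-1}/2$ of $X_i\subset X_{j-1}$.

This completes the induction, and (8) yields (ii). □

**Proof of Theorem 1:** For $\nu=1,2,\dots$, apply Proposition 1 with $N=Q=\nu$, $q=\nu+1$ and $\eta=2^{-\nu}\delta$, obtaining $h_\nu$ and $\Omega_\nu$. Choose the outer radii successively, so that they tend to zero and the annuli in assertion (i) are disjoint. The series in

$$f(x)=\tfrac12|x|^2+\sum_\nu h_\nu(x)$$

converges uniformly with all its derivatives. Thus $f\in C^\infty$, $f(0)=0$, $\nabla f(0)=0$ and $\|\nabla^2f-I\|\le\delta$. In particular,

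$$|x|^2/4\le f(x)\le3|x|^2/4. \tag{10}$$

Condition 1 therefore implies $|x^{k+1}|\le\sqrt{3T}\,|x^k|$. Take any $\nu\ge\max\{N,\sqrt{3T}\}$. On the $\nu$-th annulus, $f$ coincides with $|x|^2/2+h_\nu$. By Proposition 1 and induction on $k$, a sequence starting in $\Omega_\nu$ stays in this annulus for $N$ steps.

Finally, $f(x)=|x|^2/2$ for $|x|\ge1$. From any $x^0\ne0$, a sufficiently long step leaves the unit ball, and a unit step then reaches $0$. □

The function of Theorem 1 is well conditioned, and so it is easy to minimize approximately. One additional slow variable turns the failure of termination into a failure of progress.

**Corollary 1.** *Let $n\ge5$, $N\ge1$ and $T\ge1$. There are a strongly convex $F\in C^\infty(R^n)$, with Lipschitz gradient and minimizer $0$, and a point $z^0\neq0$, such that every gradient sequence for $F$ starting at $z^0$ and satisfying Condition 1 has $|z^k|>0.9\,|z^0|$ for all $k\le N$.*

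**Proof:** Take $f,r,\Omega$ from Proposition 1 in dimension $n-1$, with $Q=\sqrt{6T}$, $R=1/10$, $q=2$ and $\eta=1/2$. Let

$$F(x,w)=f(x)+\mu w^2/2,\qquad \mu=\min\{r^2/4,\ 1/(80QN)\},$$

and let $z^0=(x^0,1)$ with $x^0\in\Omega$.

Suppose that $k<N$, $|x^k|\ge r$ and $|w^k|\le1.1$. By (10), $F(z^k)\le2f(x^k)$, so Condition 1 gives $|x^{k+1}|\le Q|x^k|$ and $|t_k|\le4Q$. Moreover $w^{k+1}=(1-\mu t_k)w^k$, with $\mu|t_k|\le1/(20N)$. By induction and Proposition 1, we have $|x^k|\ge r$ and $0.95\le w^k\le1.1$ for all $k\le N$. Since $|z^0|<1.01$, the assertion follows. □

On a quadratic, by contrast, $n$ monotone steps give the exact solution for every condition number.

## 3. Termination inside a spherical level surface

We now remove Condition 1 and consider positive stepsizes. Steps of length zero are simply omitted. We use Borsuk's theorem: a continuous odd map of a sphere into itself has odd degree, and hence is onto. The extension over hemispheres in the proof is a standard device in this setting (see, e.g., [11]).

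**Theorem 2.** *Let $f\in C^1(R^n)$. Let $\mathcal B$ be a closed ball such that, on its boundary, $\nabla f$ is a positive multiple of the outward normal. For every $x^0\in\mathcal B$, at least one of the following holds, with all iterates in $\mathcal B$:*

(i) *a stationary point can be reached in at most $2n-2$ positive steps;*

(ii) *every point of $\mathcal B$, including every minimizer of $f$ over $\mathcal B$, can be reached in at most $2n$ positive steps.*

*In particular, $2n$ steps always suffice to reach a stationary point. There are smooth strongly convex functions in this class for which at least $n$ steps are needed.*

**Proof:** We may assume that $\mathcal B$ is the unit ball. For a nonstationary $x\in\mathcal B$, put $d=-\nabla f(x)/|\nabla f(x)|$ and

$$E(x)=x+\Big(-\langle x,d\rangle+\sqrt{\langle x,d\rangle^2+1-|x|^2}\Big)d.$$

This is the point of $S$ where the search ray leaves $\mathcal B$. The map $E$ is continuous, and $E(u)=-u$ for $u\in S$. One step leads from $x$ to $E(x)$. A second step leads to any point of the diameter through $E(x)$.

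Suppose that (i) fails. For $k=1,\dots,n$ we construct a continuous odd map $\phi_k:S^{k-1}\to S$ such that all points of

$$D_k=\{s\,\phi_k(\omega):\ \omega\in S^{k-1},\ 0\le s\le1\}$$

can be reached in at most $2k$ steps. We start with $\phi_1(\pm1)=\pm E(x^0)$.

Let $\phi_k$ be given, with $k<n$. As (i) fails, $D_k$ contains no stationary point. On the upper hemisphere of $S^k$ we can therefore define

$$\phi_{k+1}\big(s\omega,\sqrt{1-s^2}\big)=-E\big(s\,\phi_k(\omega)\big).$$

For $s=0$ the right-hand side does not depend on $\omega$, so the map is continuous at the pole. For $s=1$ it equals $\phi_k(\omega)$, so the map is odd on the equator. It thus extends to a continuous odd map on $S^k$. Every point of $D_{k+1}$ lies on the diameter through $E(x)$ for some $x\in D_k$, and is reached with two more steps.

By Borsuk's theorem $\phi_n$ is onto. Hence $D_n=\mathcal B$, which is (ii). Since the gradient points outward on $S$, a minimizer of $f$ over $\mathcal B$ is interior, and so it is stationary.

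For the last assertion, take

$$f(x)=\tfrac12|x|^2+\epsilon\,\chi(|x|^2)\big(\tfrac12\langle x,Px\rangle-\langle b,x\rangle\big).$$

Here $P=\operatorname{diag}(1,\dots,n)$, $b=(1,\dots,1)$, and $\chi$ is smooth, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. For small $\epsilon>0$, the function $f$ is strongly convex with minimizer $x^*=\epsilon(I+\epsilon P)^{-1}b$. The gradient lies in the span of $x$, $Px$ and $b$. Starting from $x^0=0$, we therefore have $x^k=p(P)b$ for a polynomial $p$ of degree less than $k$. If $x^k=x^*$, the nonzero polynomial $(1+\epsilon\lambda)p(\lambda)-\epsilon$ vanishes at $1,\dots,n$. This forces $k\ge n$. □

The hypothesis of Theorem 2 can be arranged without changing $f$ on the initial level set.

**Corollary 2.** *Let $f\in C^1(R^n)$ be convex, with $\mathcal L^0=\{x:f(x)\le f(x^0)\}$ compact. There is a convex $\tilde f\in C^1(R^n)$, with $\tilde f\ge f$ and $\tilde f=f$ near $\mathcal L^0$, such that at most $2n$ positive gradient steps for $\tilde f$ lead from $x^0$ to a minimizer of $f$.*

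**Proof:** Choose $R$ with $\mathcal L^0\subset\{|x|<R\}$, and put $g(x)=f^*-2+K\max\{|x|-R,0\}^2$. Take $K>0$ so large that $g\ge f+2$ on the sphere $|x|=R+1$. Let $\psi$ be smooth and convex, with $\psi(s)=|s|$ for $|s|\ge1$, and set

$$\tilde f=\tfrac12\big(f+g+\psi(f-g)\big).$$

This smoothed maximum is convex and is at least $\max\{f,g\}$. It equals $f$ near $\mathcal L^0$, and so it has the same minimizers as $f$. It equals the radial function $g$ near the sphere, and so Theorem 2 applies. □

## 4. A counterexample for unrestricted positive stepsizes

Smoothness and compactness of the level sets, as assumed in [7], do not replace the hypothesis of Theorem 2.

**Theorem 3.** *For every $N\ge1$ there are $f\in C^\infty(R^3)$, with Lipschitz gradient, and $\mu>0$, such that*

$$\langle\nabla f(x),x\rangle\ge f(x)\ge\mu|x|^2\quad\text{for all }x, \tag{11}$$

*and a point $x^0$ from which no sequence of at most $N$ positive steps reaches the unique stationary point $0$.*

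**Proof:** We confine the iterates to a thin helical region on which $-\nabla f$ spirals around an axis. Use cylindrical coordinates $(\rho,\theta,z)$, and put $\zeta=z/\rho$. Let $\Lambda=(15N)^{2N}$ and $w(\theta)=w_0\Lambda^\theta$ with $w_0>0$, and consider the cone

$$\mathcal K:\qquad \rho>0,\quad -1\le\theta\le\pi N+1,\quad w(\theta-5)\le\zeta\le w(\theta+1).$$

As $6<2\pi$, different turns of $\mathcal K$ are disjoint. Thus $\theta$ is a smooth single-valued function near $\mathcal K$, and so is

$$F=\rho^2\exp\big(-2\theta-2w(\theta)\zeta\big).$$

In the cylindrical frame, $-\nabla F$ is a positive multiple of $(-p,q,w)$, where $p=1+w\zeta$ and $q=1+w'\zeta$. We choose $w_0$ so small that $p,q\in[1,2]$ on $\mathcal K$.

After rescaling the stepsize, a positive step from a point of $\mathcal K$ has the form

$$\rho'=\rho D,\qquad \theta'=\theta+\varphi,\qquad \zeta'=\frac{\zeta+t\,w(\theta)}{D},$$

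where $t>0$, $De^{i\varphi}=1-tp+itq$ and $0<\varphi<\pi$. From $D\ge t$, $D\ge1-2t$ and $D\le1+3t$ we get $(1+t)/4\le D\le3(1+t)$. Hence

$$\rho'\ge\rho/4,\qquad \tfrac13\min\{\zeta,w(\theta)\}\le\zeta'\le4\max\{\zeta,w(\theta)\}. \tag{12}$$

If $t\le1/(4N)$, then $\varphi\le4t\le1/N$. Otherwise $t/(1+t)\ge1/(5N)$, and

$$\zeta'\ge\frac{w(\theta)}{15N}\ge\frac{w(\theta'-\pi)}{15N}. \tag{13}$$

Start from $\rho_0=1$, $\theta_0=0$, $\zeta_0=w(0)$. We claim that, for $k\le N$,

$$\rho_k\ge4^{-k},\qquad 0\le\theta_k\le\pi k,\qquad \frac{w(\theta_k-\pi-k/N)}{(15N)^k}\le\zeta_k\le4^kw(\theta_k).$$

These inequalities place $x^k$ in the interior of $\mathcal K$, because $\Lambda^{4-\pi}>(15N)^N$ and $\Lambda>4^N$. They follow by induction. The lower bound for $\zeta_{k+1}$ comes from (12) when $t\le1/(4N)$, and from (13) otherwise. The remaining bounds come from (12) and $0<\varphi<\pi$.

It remains to extend $F$. The function $\log(F/|x|^2)$ is homogeneous of degree zero and smooth near the compact set $\mathcal K\cap S$. Extend it from that set to $c\in C^\infty(S)$, and define

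$$f(x)=|x|^2\exp\big(\chi(|x|)\,c(x/|x|)\big).$$

Here $\chi$ is smooth, vanishes near $0$, equals $1$ on $[4^{-N-1},\infty)$, and satisfies $|s\chi'(s)|\max|c|\le1$. Such a $\chi$ is obtained by making the transition slow in $\log s$. Then $f$ is smooth, has bounded Hessian and satisfies (11). It agrees with $F$ near all the iterates considered above, none of which is $0$. □

Three is the smallest dimension in which this can happen. The case $n=1$ is trivial. Let $n=2$, let (11) hold, and suppose that $0$ cannot be reached from $x^0$ in seven steps. Then $\nabla f(x)$ is never parallel to $x$ on the connected set reached within six steps. After a reflection if necessary, $-\nabla f$ has polar angle $\theta+\pi-\gamma$ on this set, with $0<\gamma<\pi/2$.

We can therefore take five steps, each advancing $\theta$ by $\pi/2$. Along the resulting polygon the search direction turns by more than $2\pi$. The search rays from the polygon then cover a large circle centered at $0$, which is thus reached within six steps. At a maximum point of $f$ on this circle, $\nabla f(x)$ is parallel to $x$, a contradiction.

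## 5. Concluding remarks

For monotone or safeguarded gradient methods, the ideal strategy of the quadratic case has no counterpart of bounded length on general smooth strongly convex functions of four or more variables. This is true for every stepsize formula, every linesearch memory and every watchdog length. On the function of Theorem 1 the obstruction is due entirely to the limit on nonmonotonicity, since two unrestricted steps suffice. Theorem 2 and Corollary 2 show, in the opposite direction, that the shape of a function outside the initial level set can by itself guarantee termination in $2n$ steps.

Two questions remain open here. The first is whether Theorem 1 holds for $n=3$. The second is whether, in every dimension, unrestricted positive steps minimize all smooth strongly convex functions in a number of steps depending only on $n$.

## Appendix

**Proof of Lemma 1**

We prescribe $c_\sigma$ and its gradient on a surface made of great circles, and then extend. Put $B=(J+1)\pi$ and $I=[-B-\pi,B+\pi]$. We identify $R^3$ with the span of the first three coordinate vectors of $R^n$, and denote the fourth coordinate vector by $e$.

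*The surface.* Let $d:I\to R^3$ be a smooth curve with $|d|=|d'|=1$, whose third coordinate is positive and strictly increasing. Such a spiral can be taken arbitrarily close in $C^1$ to the equator $\beta\mapsto(\cos\beta,\sin\beta,0)$. The closeness required below depends only on $B$. Set

$$U(\psi,\beta)=\sin\psi\;d(\beta)+\cos\psi\;e,\qquad X_j=\{U(\psi,\beta):\ \psi\in R,\ |\beta|\le j\pi\},$$

and let $\Sigma$ be the set obtained with $|\beta|<B$. The curve $d$ is embedded and does not meet $-d$. Hence $\Sigma\setminus\{\pm e\}$ is an embedded surface. The sets $X_j$ are compact, nested and symmetric.

For $\beta,b\in I$, put

$$W(\beta,b)=\langle d(b),d(\beta)\rangle+i\langle d(b),d'(\beta)\rangle.$$

For the equator this equals $\exp(i(b-\beta))$. If $d$ is close enough to the equator, $W$ does not vanish and has a smooth argument $\Theta$ with

$$|\Theta(\beta,b)-(b-\beta)|<\pi/4,\qquad \partial_b\Theta>0,\qquad \Theta(\beta,\beta)=0. \tag{14}$$

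*A function near the pole.* Let $H:R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $K$ be a large constant depending only on $B$ and $H$. For $s>0$ and $|\beta|<B$, put

$$\ell=\log(s/\sigma),\qquad \tau=1-H(\ell/K),\qquad \Delta(\beta)=\langle d(0),d(\beta)\rangle-\cos\beta,$$

and define

$$C(s,\beta)=s\cos(\tau\beta)+s\big(1-H(\ell+1)\big)\Delta(\beta)-H(\ell-K-B-\beta).$$

With $L=K+2B+1$, we have

$$C=\langle d(0),s\,d(\beta)\rangle\ \text{ for }\ell\le-1,\qquad C=s-1\ \text{ for }\ell\ge L. \tag{15}$$

Let $Z=\partial_sC+i\,s^{-1}\partial_\beta C$. We claim that, for every $\sigma>0$,

$$Z\ne0,\qquad \big|\operatorname{Arg}\big(Z\exp(i\tau\beta)\big)\big|<3\pi/4. \tag{16}$$

For $\ell\le0$ we have $\tau=1$, and $Z$ differs from $\exp(-i\beta)$ by $O(|\Delta|+|\Delta'|)$. Thus (16) holds when $d$ is close to the equator.

For $0\le\ell\le K$ we have

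$$Z=\cos(\tau\beta)-i\tau\sin(\tau\beta)+\frac{\beta}{K}H'(\ell/K)\sin(\tau\beta).$$

The real part of $Z\exp(i\tau\beta)$ is therefore $\cos^2(\tau\beta)+\tau\sin^2(\tau\beta)+O(B/K)$. The sum of the first two terms has a positive minimum over $0\le\tau\le1$, $|\beta|\le B$. Thus (16) holds when $K$ is large.

For $\ell\ge K$ we have $\tau=0$ and $Z=1+\xi(-1+i)$, where $\xi=H'(\ell-K-B-\beta)/s\ge0$. Thus $Z\neq0$ and $0\le\operatorname{Arg}Z<3\pi/4$, however large $\xi$ is. This proves (16).

It follows that $\vartheta=-\tau\beta+\operatorname{Arg}(Z\exp(i\tau\beta))$ is a smooth argument of $Z$. By (14) and (16), the function $\Theta(\beta,\cdot)-\vartheta$ changes sign between $(1-\tau)\beta-\pi$ and $(1-\tau)\beta+\pi$. It has a unique zero $b$, which depends smoothly on $(\sigma,s,\beta)$. With $g=|Z|/|W(\beta,b)|>0$, we obtain

$$\partial_sC=g\langle d(b),d(\beta)\rangle,\qquad \partial_\beta C=g\,s\langle d(b),d'(\beta)\rangle,\qquad |b|\le|\beta|+\pi. \tag{17}$$

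By (15), $(b,g)=(0,1)$ for $\ell\le-1$, and $(b,g)=(\beta,1)$ for $\ell\ge L$.

*Values and gradients on $\Sigma$.* Set $\bar\sigma=\exp(-L)/4$, and let $0<\sigma<\bar\sigma$. At $u=U(\psi,\beta)$, with $0<\psi\le\pi/6$ and $s=\sin\psi$, we prescribe the value and the tangent vector

$$c_\sigma(u)=C(s,\beta),\qquad V(u)=g\,\big(d(b)-\langle d(b),u\rangle u\big).$$

By (17), the inner product of $V$ with any tangent vector of $\Sigma$ equals the corresponding derivative of $c_\sigma$. Also $V\ne0$, because $d(b)\perp e$ whereas $\langle u,e\rangle>0$. For $\ell\ge L$, and in particular for $s\ge1/4$, we have $c_\sigma=\sin\psi-1$ and $V=\cos\psi\,\partial_\psi U$.

Choose a smooth function $\Phi$ on $[0,\pi/2]$ with $\Phi'>0$, equal to $\sin\psi-1$ on $[0,\pi/4]$ and to $\psi-\pi/2$ near $\pi/2$. For $\pi/6\le\psi\le\pi/2$, put $c_\sigma=\Phi(\psi)$ and $V=\Phi'(\psi)\,\partial_\psi U$.

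Write $u=y+we$ with $y\perp e$. We extend the data to the rest of $\Sigma\setminus\{\pm e\}$ by making $c_\sigma$ odd under each of the isometries $y\mapsto-y$ and $w\mapsto-w$, and transforming $V$ as a gradient. The data are smooth across $w=0$, by the choice of $\Phi$. By (15), near $\pm e$ they are the values and spherical gradients of the linear functions $\pm\langle d(0),u\rangle$. We use these functions at the poles too.

*Extension to $S$.* Near any other point of $X_J$, let $\Pi$ be the nearest point projection onto the embedded surface. The function

$$u\mapsto c_\sigma(\Pi u)+\langle V(\Pi u),u-\Pi u\rangle$$

has the prescribed value on $\Sigma$, and its spherical gradient there is $V$. These local extensions, and those at the poles, are smooth jointly in $(\sigma,u)$. We combine them by a partition of unity on $(0,\bar\sigma)\times S$, using the zero function on the complement of the closed set $(0,\bar\sigma)\times X_J$. On this closed set all local extensions have the same value and gradient. The resulting function therefore satisfies $\nabla c_\sigma=V\ne0$ on $X_J$, which is (i).

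*The great circles.* Let $u=U(\psi,\beta)$ with $|\beta|\le j\pi$. The two isometries preserve every $X_j$, so we may suppose that $0\le\psi\le\pi/2$.

If $\sin\psi\ge\sigma\exp(L)$, then $V$ is parallel to $\partial_\psi U$. In this case $\Gamma_\sigma(u)$ is the circle $U(\cdot,\beta)$, which lies in $X_j$.

Otherwise $\Gamma_\sigma(u)$ is the great circle through $u$ and $d(b)$, where $|b|\le(j+1)\pi$ and $|u-e|\le2\sigma\exp(L)\le1/2$. As $e\perp d(b)$, every point of this circle is within an absolute constant times $|u-e|$ of the great circle through $e$ and $d(b)$. The latter is contained in $X_{j+1}$. This proves (ii), with $A$ a constant multiple of $\exp(L)$. □
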